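# A Gap Below 1/2 for Unconstrained Maximization with Any Aggregate Submodularity Ratio Less Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees based on a submodularity ratio γ are expected to approach the submodular guarantees as γ tends to 1. We study whether this is possible for unconstrained maximization of nonnegative set functions with a value oracle. Following Cui, Du, Xu and Yang, we relax a positive marginal by the factor 1/γ and a negative marginal by the factor γ. If the gain of a set is bounded by the sum of its relaxed marginals, we obtain the *aggregate ratio*, which is the Das–Kempe ratio on monotone functions. We prove that for every aggregate ratio γ < 1, beating 0.4922 requires exponentially many queries, although 1/2 is attainable at γ = 1. The same bound holds for up-concave functions on the cube. If instead each later marginal is bounded by the relaxed earlier one, we obtain the *elementwise ratio*. Here the threshold is exactly γ/(1+γ), and a randomized algorithm comes within ε of it in O(ε⁻¹ log(1/ε)) adaptive rounds.

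**Keywords:** Non-submodular optimization · Unconstrained · Submodularity ratio · Query complexity · Parallel algorithm

## 1 Introduction

Let $f:2^N\to\mathbb R_{\ge0}$ be a set function, and write $f(T\mid S)=f(S\cup T)-f(S)$. Submodularity of $f$ can be expressed in two equivalent ways. The first compares two marginals of one element:

$$f(e\mid T)\le f(e\mid S)\qquad(S\subseteq T\subseteq N\setminus\{e\}).\tag{1}$$

The second compares a set with its elements:

$$f(T\mid S)\le\sum_{e\in T}f(e\mid S)\qquad(S\cap T=\emptyset).\tag{2}$$

Unconstrained submodular maximization has approximation threshold 1/2. Feige et al. [7] proved that any better constant needs exponentially many queries, and Buchbinder et al. [1] reached 1/2 with the double greedy algorithm. Chen et al. [2] and Ene et al. [6] obtained $1/2-\epsilon$ in a number of adaptive rounds independent of $|N|$; see also the recent preprint [17]. Niazadeh et al. [12] obtained 1/2 for DR-submodular functions on the cube.

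For monotone functions, relaxing (1) by a factor γ gives the generic submodularity ratio of Gong et al. [8]. Relaxing (2) gives the submodularity ratio of Das and Kempe [5]. Under a cardinality constraint, the threshold for the latter is $1-e^{-\gamma}$ [5, 9], which is continuous at γ = 1.

Without monotonicity, the relaxation has to respect signs. Santiago and Yoshida [14] gave such a relaxation of (2), with an asymptotic guarantee of $\gamma e^{-1/\gamma}$. Cui et al. [3] gave one of (1) for weakly monotone functions, proved the guarantee $\gamma/(2+\gamma)$, and asked for parallel algorithms. Their journal paper [4] obtains $\gamma/(1+\gamma)$ by a sequential randomized algorithm. Jadav et al. [11] analyze double greedy under a continuous, unsigned relaxation of (1).

Thus relaxations of (1) recover 1/2 as $\gamma\to1$, while the guarantee of [14] recovers only $1/e$. We ask whether such a difference can be unavoidable.

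**Our Results.** We apply the sign rule of [3] to each marginal on the right of (1) and (2). This defines the elementwise class $\mathcal E_\gamma$ and the aggregate class $\mathcal A_\gamma$. At γ = 1 both consist of the nonnegative submodular functions.

- Our main result is that the threshold of $\mathcal A_\gamma$ is discontinuous at γ = 1. For **every** γ < 1, any constant ratio above $1187/2412<0.4922$ requires exponentially many value queries (Theorem 1). The same holds for smooth nonnegative up-concave functions on the cube, even with gradients (Corollary 1).
- The threshold of $\mathcal E_\gamma$ is exactly $\gamma/(1+\gamma)$. A randomized algorithm comes within ε of it in $O(\epsilon^{-1}\log(1/\epsilon))$ rounds, without knowing γ (Theorem 2). Since $\mathcal E_\gamma$ contains the functions of [3], this answers their question about parallel algorithms.

The lower bounds concern these two classes. We do not claim them for the weakly monotone subclass, or for the subclass of $\mathcal A_\gamma$ studied in [14].

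Hiding an optimum by symmetry is the method of [7, 15]. The new parts of Theorem 1 are a four-variable function whose gap is below 1/2 without any constraint, and a discretization that satisfies the ratio inequality exactly. The algorithm uses the double greedy analysis of [1] and the batching idea of [2, 6]. Marginals can now rise as well as fall, so we measure progress by their running minima.

**Organization.** Section 2 defines the two ratios. Section 3 proves the main result. Section 4 treats the elementwise ratio, and Section 5 discusses what remains open.

## 2 Preliminaries

We are given a value oracle for $f:2^N\to\mathbb R_{\ge0}$, with $|N|=n$, and consider

$$\max_{S\subseteq N}f(S).$$

The optimal value is $OPT$. Ratios of randomized algorithms are in expectation. An adaptive round is a batch of queries that depends only on answers from earlier rounds. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

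For $\gamma\in(0,1]$, let

$$\varphi(t)=\max\{t/\gamma,\ \gamma t\}.$$

This function is increasing and subadditive, and it satisfies

$$\varphi(t)\ge t+(1-\gamma)|t|,\qquad s\le\varphi(t)\iff -t\le\varphi(-s).\tag{3}$$

**Definition 1. Elementwise ratio:** *A nonnegative $f$ belongs to $\mathcal E_\gamma$ if $f(e\mid T)\le\varphi(f(e\mid S))$ whenever $S\subseteq T\subseteq N\setminus\{e\}$.*

**Definition 2. Aggregate ratio:** *A nonnegative $f$ belongs to $\mathcal A_\gamma$ if, for all disjoint $S,T\subseteq N$,*

$$f(T\mid S)\le\sum_{e\in T}\varphi(f(e\mid S)).$$

*Example 1.* Let $g$ be nonnegative and submodular, and let $f=g+(1/\gamma-1)(g-\tau)^+$ for a constant τ. Each marginal of $f$ is the corresponding marginal of $g$ times a factor in $[1,1/\gamma]$. Hence $f\in\mathcal E_\gamma$.

*Note 1.* Both classes grow as γ decreases, and telescoping gives $\mathcal E_\gamma\subseteq\mathcal A_\gamma$. The two cases of [3, Definition 2] imply Definition 1.

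For monotone $f$, Definition 2 is the Das–Kempe inequality. Santiago and Yoshida [14] require $f(T\mid S)\le\varphi(\sum_{e\in T}f(e\mid S))$, which implies Definition 2. The two conditions agree when the marginals have a common sign, as they always do for monotone or weakly monotone functions.

A continuous function on a cube is *up-concave* if it is concave on every segment with a nonnegative direction (see, e.g., [13]). This property is local, and it is preserved by sums and minima. A smooth function whose second partial derivatives are all nonpositive is up-concave.

## 3 The Hard Instance for the Aggregate Ratio

The ground set has two known halves $A$ and $B$. A small hidden set $Y\subset A$ should be avoided, and a small hidden set $Z\subset B$ should be chosen. We describe a set by the fractions $(a,b,y,z)$ that it takes from $A,B,Y,Z$.

The planted solution is close to $(1,0,0,1)$. An algorithm will see only points at which

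$$D=\max\{|y-a|,\ |z-b|\}$$

is small. We first build an up-concave function with the required gap. Then we make it independent of $y,z$ near $D=0$, and finally we discretize it.

Set

$$\ell(t)=\frac{1+32t}{36},\qquad \alpha=\frac{35}{67},\qquad\kappa=\frac{67}{36},\qquad c=\ell(\alpha)=\frac{1187}{2412}.$$

These satisfy $c+\kappa\alpha^2=1$, $\kappa(1-\alpha)=8/9$ and $\ell(1/4)=1/4$. Also $\ell(t)\ge 11t/12$ on $[0,1]$. With $v=(4z-1)/3$, define

$$\begin{aligned}
P(a,y,z)&=\ell(a)+v^+\Big[\frac{1-y}{12}-\ell(a)y\Big]-v^-\,\frac{(1-4y)^+}{12},\\
C(y,z)&=c+\kappa(\alpha-y)(z-1+\alpha)^+-\kappa(\alpha-y)^+(1-\alpha-z)^+,\\
F(a,b,y,z)&=\min\{a(1-b),\ P(a,y,z),\ P(1-b,1-z,1-y),\ C(y,z)\},\\
G(a,b)&=\min\{a(1-b),\ \ell(a),\ \ell(1-b),\ c\}.
\end{aligned}$$

**Lemma 1.** *The functions $F$ on $[0,1]^4$ and $G$ on $[0,1]^2$ are nonnegative, up-concave, nondecreasing in $a$ and nonincreasing in $b$. Moreover:*

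*a. $F(1,0,0,1)=1$.*

*b. $F\ge G$ when $D=0$.*

*c. $F\le G+2D^2$ when $D\le1/6$.*

*Proof.* The claims about $G$ alone are immediate. For $v\ge0$ we have

$$P=\ell(a)(1-vy)+v(1-y)/12\ge0.$$

For $v\le0$ we have $P\ge\ell(a)-1/36\ge0$. In both cases $P$ is nondecreasing in $a$. Also $C\ge c-\kappa\alpha(1-\alpha)=1/36$. This proves nonnegativity and monotonicity. Substitution gives (a).

For up-concavity, fix a segment with a nonnegative direction. Recall that a product of two nonnegative, nonincreasing convex functions of one variable is convex. Hence $C$ is concave on the part of the segment with $z\le1-\alpha$. On the other part, $C$ is bilinear with mixed derivative $-\kappa$. At a crossing, its slope in $z$ falls from $\kappa(\alpha-y)^+$ to $\kappa(\alpha-y)$. So $C$ is up-concave.

The same product rule shows that $P$ is concave on the part with $v\le0$. For $v\ge0$ it is multilinear in $(a,y,v)$, with nonpositive mixed derivatives $-8v/9$, $-8y/9$ and $-1/12-\ell(a)$. Consider a crossing of $v=0$.

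- If $a\ge1/4$ there, then $(1-y)/12-\ell(a)y\le(1-4y)^+/12$, so the slope does not increase.
- If $a<1/4$ there, then $P=\ell(a)>a$, so $\min\{a,P\}=a$ near the crossing.

Thus $\min\{a,P\}$ is up-concave. The reflection $(a,b,y,z)\mapsto(1-b,1-a,1-z,1-y)$ preserves up-concavity. Since $a(1-b)\le\min\{a,1-b\}$, the function $F$ is the minimum of $a(1-b)$, $C$, $\min\{a,P\}$ and the reflection of $\min\{a,P\}$. Hence $F$ is up-concave.

For (b), let $y=a$ and $z=b$. If $b\le1/4$, then

$$P\ge\ell(a)-(1-4a)^+/36=\min\{a,\ell(a)\}\ge G.$$

If $b\ge1/4$, then

$$P\ge(1-v)\ell(a)=\tfrac43(1-b)\ell(a)\ge a(1-b)\ge G.$$

The reflected term is handled by symmetry. It remains to bound $C$. If $a\le\alpha$ and $b\le1-\alpha$, then $C\ge c-\frac89(\alpha-a)=\ell(a)$. If $a\ge\alpha$ and $b\ge1-\alpha$, then similarly $C\ge\ell(1-b)$. In the other cases $C\ge c$.

For (c), consider which term attains the minimum in $G$.

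- If it is $a(1-b)$, then $F\le G$.
- If it is $\ell(a)$, then $\ell(a)\le a(1-b)$ forces $b\le1/12$. Hence $z\le1/4$ and $F\le P\le\ell(a)$. The term $\ell(1-b)$ is symmetric.
- If it is $c$, then $a\ge\alpha$ and $b\le1-\alpha$. Hence $F\le C\le c+\kappa D^2$. ∎

Next we remove all information about $y$ and $z$ from a neighborhood of $D=0$.

**Lemma 2.** *For every $\xi\in(0,1/3)$ there are $\eta>0$ and a smooth $\Phi:[0,1]^4\to\mathbb R_{\ge0}$ such that:*

*a. $\Phi+\xi(a+b)^2$ is up-concave.*

*b. $\partial_a\Phi\ge\xi$ and $\partial_b\Phi\le-\xi$.*

*c. Where $D\le\eta$, the function $\Phi$ equals a function $\Gamma(a,b)\le c+28\xi$.*

*d. $\Phi(1,0,0,1)>1$.*

*Proof.* Let $\rho=\xi/2$ and $F_1=F-6\xi D$. Since $D$ is convex, $F_1$ is up-concave. For $\rho/2\le D\le\rho$, Lemma 1(c) gives $F_1\le G-2\xi\rho$. Therefore the two rules

$$F_2=\begin{cases}\min\{F_1,\ G-\xi\rho\},&D<\rho,\\ F_1,&D>\rho/2\end{cases}$$

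agree on their overlap. The function $F_2$ is locally up-concave, hence up-concave. Likewise, $F_2+6\xi a$ is nondecreasing in $a$, and $F_2-6\xi b$ is nonincreasing in $b$. Lemma 1(c) also gives $F_2\ge F-6\xi$. By Lemma 1(b) and compactness, there is $\eta>0$ such that $F_2=G-\xi\rho$ wherever $D\le2\eta$.

Let $U$ have a smooth density with compact support in $(0,1)^4$, and put

$$F_3(x)=\mathbb E\,F_2((1-\tau)x+\tau U).$$

Choose $0<\tau\le\eta$ so small that $|F_3-F_2|\le\xi$. Then $F_3$ is smooth and up-concave, with

$$F_3\ge-6\xi,\qquad\partial_aF_3\ge-6\xi,\qquad\partial_bF_3\le6\xi.$$

Where $D\le\eta$, it depends only on $(a,b)$ and is at most $c$. All the claims now hold for

$$\Phi=F_3+\xi\big[10+11a+7(1-b)-(a+b)^2\big].\qquad∎$$

Fix an integer $R\ge2$ with $\Phi(1-1/R,1/R,0,1)\ge1$. Take $|A|=|B|=Rm$ and $|Y|=|Z|=m$. Let $x(S)$ be the vector of the four fractions of $S$.

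The set function $\Phi(x(S))$ need not belong to $\mathcal A_\gamma$. Discretization creates small errors, and Definition 2 gives no room for them when the relevant marginals vanish. We correct the function near such points.

**Lemma 3.** *Fix $\gamma\in[1/2,1)$. For all sufficiently large $m$ and all $Y,Z$, there is $f\in\mathcal A_\gamma$ with $f(\emptyset)=0$ and $f((A\setminus Y)\cup Z)\ge1$, such that*

$$f(S)=\Gamma\Big(\frac{|S\cap A|}{Rm},\frac{|S\cap B|}{Rm}\Big)\quad\text{whenever }S\ne\emptyset\text{ and }D(x(S))<\eta.\tag{4}$$

*Proof.* Let $k=(k_1,k_2,k_3,k_4)$ count the elements taken from $A\setminus Y$, $B\setminus Z$, $Y$ and $Z$. On the real box of possible counts, define

$$h(k)=m^2\,\Phi\Big(\frac{k_1+k_3}{Rm},\frac{k_2+k_4}{Rm},\frac{k_3}m,\frac{k_4}m\Big).$$

In this proof all norms and distances are $\ell_1$, and all constants are independent of $m$. Let $\sigma=\xi/R^2$. Choose $L\ge2\sigma$ so that the second partial derivatives of $h$ are bounded in absolute value by $L$, and the third by $L/m$. Lemma 2 gives

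$$d^{\mathsf T}\nabla^2h\,d\le-2\sigma|d|^2\quad(d\ge0),\qquad|\partial_1h|,\ |\partial_2h|\ge\sigma m.\tag{5}$$

Write $\Delta_i$ for the forward difference in coordinate $i$. For a lattice function $g$ and an integer vector $d\ge0$, put

$$E_g(k,d)=g(k+d)-g(k)-\sum_{i:d_i>0}d_i\Delta_ig(k).$$

By telescoping twice, this is a sum of $\binom{|d|}2$ second differences inside $[k,k+d]$. Since $|\Delta_ih-\partial_ih|\le L$, (5) gives

$$E_h(k,d)\le L|d|-\sigma|d|^2.\tag{6}$$

We will construct a bounded $\psi\ge0$ such that $g=h+\psi$ satisfies

$$E_g(k,d)\le(1-\gamma)\sum_{i:d_i>0}d_i|\Delta_ig(k)|.\tag{7}$$

By (3), this implies the inequality of Definition 2. Set

$$J=2L/\sigma,\qquad M=LJ/(1-\gamma),\qquad K=\lceil8(M+L)/\sigma\rceil.$$

*Step 1: the correction.* Work separately in each two-dimensional slice with $k_1,k_2$ fixed. Call a lattice point $p$ *critical* if both of the following hold:

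- $|\partial_3h(p)|,\ |\partial_4h(p)|\le M+L$;
- $\partial_3\partial_4h>0$ at some real point of the slice within distance $J$ of $p$.

At that real point, replacing the entries of $u\in\mathbb R^2$ by their absolute values can only increase $u^{\mathsf T}\nabla^2h\,u$. So (5) bounds this form by $-2\sigma|u|^2$ for *every* $u\in\mathbb R^2$. For large $m$, the bound on third derivatives makes the form at most $-\sigma|u|^2$ at all points within distance $4K$ of $p$. Consequently,

$$u\cdot\nabla h(p+u)\le|u|\,(M+L-\sigma|u|)\qquad(|u|\le4K).\tag{8}$$

In particular, $p+u$ is not critical if $2K<|u|\le4K$.

Choose a maximal family of critical points with pairwise distances greater than $4K$, and call them *centers*. Every critical point is then within $2K$ of a center. On the slice, define

$$\psi(t)=\sum_{p\text{ a center}}\omega(|t-p|),\qquad\omega(r)=\frac\sigma4\big((K-r)^+\big)^2.$$

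The supports of the summands are well separated, so $0\le\psi\le\Psi:=\sigma K^2/4$. Each second difference of ψ within the slice is either nonpositive or a second difference of ω. It is therefore at most $\sigma/2$.

*Step 2: directions with $d_1+d_2\ge1$.* For every $d$, (6) gives

$$E_g(k,d)\le(L+2\Psi)|d|-\sigma|d|^2,\tag{9}$$

which is bounded above by a constant. If $d_1+d_2\ge1$, the right side of (7) is at least $(1-\gamma)(\sigma m-L-\Psi)$. So (7) holds for large $m$.

*Step 3: directions within a slice.* Here $E_g\le L|d|-\frac34\sigma|d|^2$, which is nonpositive if $|d|\ge J$. If only one coordinate of $d$ is positive, then $E_g\le0$ because $\Delta_i\Delta_ig\le-2\sigma+\sigma/2$.

We may thus assume $d_3,d_4\ge1$ and $|d|<J$. Then $E_g\le LJ$. It suffices to show that, at the starting point $t$, either $E_g\le0$ or

$$\max\{|\Delta_3g(t)|,\ |\Delta_4g(t)|\}\ge M.\tag{10}$$

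Suppose $t$ is farther than $2K$ from all centers. Then $t$ is not critical, and ψ vanishes on $[t,t+d]$ because $J\le K$. If $|\partial_3h(t)|$ or $|\partial_4h(t)|$ exceeds $M+L$, we get (10). Otherwise $\partial_3\partial_4h\le0$ on $[t,t+d]$. All second differences there are then nonpositive, and $E_g\le0$.

Suppose instead that $t=p+u$, where $p$ is a center and $|u|\le2K$. Only this center affects $\Delta_i\psi(t)$. If $u=0$, then

$$\Delta_3g(t)\le M+2L-\sigma(2K-1)/4\le-M.$$

If $u\ne0$, convexity of ω gives $u_i\Delta_i\psi(t)\le-\frac\sigma2(K-|u|-1)|u_i|$. Together with (8), this yields

$$\sum_{i=3,4}u_i\Delta_ig(t)\le|u|\Big[M+2L-\sigma|u|-\frac\sigma2(K-|u|-1)\Big]\le-M|u|.$$

In both cases (10) holds. This proves (7).

*Step 4: the set function.* Put $f(S)=g(k(S))/m^2$. Then $f\in\mathcal A_\gamma$ and $f((A\setminus Y)\cup Z)\ge1$.

On the support of ψ we have $|\partial_3h|\le M+L+LK$. Where $D<\eta$, we have $|\partial_3h|=|\partial_1h|\ge\sigma m$. For large $m$ these two regions are disjoint, which proves (4).

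Finally, lower the value $f_0=f(\emptyset)$ to zero. Only the inequalities with $S=\emptyset$ change, and those with $|T|\le1$ are trivial. For $|T|\ge2$, every slope of φ is at least $\gamma\ge1/2$, so

$$\sum_{e\in T}\varphi(f(\{e\}))\ge\sum_{e\in T}\varphi(f(\{e\})-f_0)+2\gamma f_0\ge f(T).\qquad∎$$

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\epsilon>0$ there is $\lambda>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{\lambda n}$ value queries has expected value less than*

$$\Big(\frac{1187}{2412}+\epsilon\Big)OPT$$

*on some $f\in\mathcal A_\gamma$ with $n$ elements and $f(\emptyset)=0$.*

*Proof.* We may assume $\epsilon<1$ and, since the classes are nested, $\gamma\ge1/2$. Apply Lemmas 2 and 3 with $\xi=\epsilon/60$ and $n=2Rm$. Choose $Y$ and $Z$ uniformly at random. For fixed $S$, Hoeffding's inequality for sampling without replacement [10] gives

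$$\Pr[D(x(S))\ge\eta]\le4e^{-2\eta^2m}.$$

Fix the random bits of an algorithm making at most $q$ queries. Answer its queries by the right side of (4), with answer zero at ∅. The queries and output of this run do not depend on $Y,Z$. With probability at least $1-4(q+1)e^{-2\eta^2m}$, all of them have $D<\eta$. In that event the run on $f$ is identical, and its output has value at most $c+28\xi$.

Since $OPT\ge1$, the ratio averaged over $Y,Z$ and the random bits is at most

$$c+28\xi+4(q+1)e^{-\eta^2n/R}.$$

For $\lambda=\eta^2/(2R)$ and large $n$, this is less than $c+\epsilon$. Some choice of $Y,Z$ does no better than the average. ∎

**Corollary 1.** *The same lower bound holds for maximizing a smooth nonnegative up-concave function over $[0,1]^n$ with value and gradient queries.*

*Proof.* Evaluate Φ at the averages of the coordinates in $A,B,Y,Z$. This linear map has nonnegative coefficients, so it preserves up-concavity. Where $D<\eta$, both the value and the gradient are independent of $Y,Z$. Hoeffding's bound also holds for coordinates in $[0,1]$, so the preceding proof applies. ∎

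*Note 2.* The largest additive violation ν of (2) is, up to sign, the submodularity index of Zhou and Spanos [16]. By (9), our instances have $\nu=O(n^{-2})\,OPT$ for fixed γ and ε. (Lowering $f(\emptyset)$ does not increase ν.)

The order $n^{-2}$ is sharp. Indeed, $f(S)+\nu|S|(n-|S|)/2$ is nonnegative and submodular, and it differs from $f$ by at most $\nu n^2/8$. So a known bound $\nu=o(n^{-2})\,OPT$ permits the ratio $1/2-o(1)$.

## 4 The Parallel-Greedy Algorithm

We now show that the elementwise ratio has no such gap. Throughout this section, $f\in\mathcal E_\gamma$ and $O$ is an optimal set.

The algorithm maintains sets $S\subseteq T$. An element of $T\setminus S$ is *undecided* and stores two numbers $a_e,b_e$, initially $+\infty$. A *refresh* first updates, for all undecided $e$,

$$a_e\leftarrow\min\{a_e,\ f(e\mid S)\},\qquad b_e\leftarrow\min\{b_e,\ -f(e\mid T\setminus\{e\})\}.$$

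It then deletes from $T$ all undecided elements with $a_e\le0$, and adds to $S$ the remaining ones with $b_e\le0$. The *weight* after the refresh is $W=\sum_{e\in T\setminus S}(a_e+b_e)$.

**Algorithm 1.** Parallel-Greedy

**Input:** a value oracle for $f$, and $\epsilon\in(0,1/2)$
**Output:** a set $S$

1. Set $\delta=\epsilon/10$, $S=\emptyset$ and $T=N$.
2. Independently for each element, add it to $S$ with probability δ, delete it from $T$ with probability δ, and otherwise leave it undecided. Refresh.
3. Repeat the following phase $\lceil4\delta^{-1}\ln(1/\delta)\rceil$ times, stopping early if $S=T$:
   - Order the undecided elements uniformly at random. Independently mark each one "add" with probability $a_e/(a_e+b_e)$, and "delete" otherwise.
   - Let $(S_j,T_j)$ result from carrying out the first $j\ge0$ marks. In one round, compute for every $j$ the weight $W_j$ that a refresh at $(S_j,T_j)$ would leave.
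   - Move to $(S_j,T_j)$ for the least $j$ with $W_j\le(1-\delta)W$, and refresh.
4. **return** $S$.

The index $j$ exists because the full prefix has weight zero. Each phase makes $O(n^2)$ queries. Our guarantee is vacuous if $\gamma<\epsilon$, so we assume $\gamma\ge10\delta$.

Each stored number comes from an earlier state. By Definition 1 and (3), for every undecided $e$ and every $S\subseteq Q\subseteq T\setminus\{e\}$,

$$f(e\mid Q)\le\varphi(a_e),\qquad-f(e\mid Q)\le\varphi(b_e).\tag{11}$$

As in [1], we follow the two quantities $V=f(S)+f(T)$ and $H=f((O\cup S)\cap T)$.

**Lemma 4.** *Just before the first refresh, $\mathbb EH\ge(1-2\delta/\gamma)OPT$. Just after it, $\mathbb EW\le2\,OPT/(\gamma\delta)$.*

*Proof.* For every set $Q$,

$$\sum_{e\in Q}f(e\mid Q\setminus\{e\})^+\le\frac{f(Q)}\gamma,\qquad\sum_{e\notin Q}f(e\mid Q)^-\le\frac{f(Q)}\gamma.\tag{12}$$

For the first inequality, remove the elements with a positive term one at a time. Each removal lowers $f$ by at least γ times its term, and $f$ stays nonnegative. For the second, add elements in the same way.

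Before the first refresh, the event $e\in S$ has probability δ and is independent of $S\setminus\{e\}$. The same holds for $e\notin T$ and $T\setminus\{e\}$. Taking expectations in (12) therefore gives the bound on $\mathbb EW$.

Let $u(t)$ be the expected value of $O$ after each membership is flipped independently with probability $t$. Then $\mathbb EH=u(\delta)$. The quantity $(1-t)u'(t)$ is the expected sum, over unflipped elements, of the change caused by flipping that element. By (12), it is at least $-2u(t)/\gamma$. Hence

$$u(\delta)\ge(1-\delta)^{2/\gamma}OPT\ge(1-2\delta/\gamma)OPT.\qquad∎$$

**Lemma 5.** *Let $\theta=1-5\delta/\gamma$. From the state just before the first refresh onward, the expectation of $V+2\gamma\theta H$ does not decrease.*

*Proof.* Carry out the decisions of a refresh one at a time. By (11), none of them decreases $V$ or $H$.

In a phase, reveal the ordered elements and their marks one at a time. Whether the phase stops at $j$ depends only on what has been revealed. Suppose it continues past $j$. The next element is then uniform in $U=T_j\setminus S_j$. Put

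$$w_e=a_e+b_e,\qquad q_e=\frac{a_e^2+b_e^2}{w_e}\in[w_e/2,\ w_e],$$

and let $w'_e$ be the contribution of $e$ to $W_j$. Since $W_j>(1-\delta)W$,

$$\sum_{e\in U}(w_e-w'_e)<\delta W,\qquad\sum_{e\in U}q_e>\frac{(1-\delta)W}2.\tag{13}$$

Condition on the next element being $e$. If $e\in O$, only its deletion affects $H$. Otherwise only its addition does. By (11), the expected loss in $H$ is at most

$$\frac{a_eb_e}{\gamma w_e}\le\frac{q_e}{2\gamma}.$$

Let $a'=f(e\mid S_j)$ and $b'=-f(e\mid T_j\setminus\{e\})$. The expected gain in $V$ is $(a_ea'+b_eb')/w_e$. If $a',b'>0$, this is at least $q_e-(w_e-w'_e)$. Otherwise $w'_e=0$, and (11) gives $a'\ge-b_e/\gamma$ and $b'\ge-a_e/\gamma$, so the gain is at least $-w_e/(2\gamma)$. In both cases the gain is at least

$$q_e-\frac2\gamma(w_e-w'_e).$$

By (13), these gains sum over $U$ to at least $\theta\sum_{e\in U}q_e$. This covers $2\gamma\theta$ times the sum of the losses. There are at most $n$ decisions in total, so summing the conditional expectations proves the lemma. ∎

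**Theorem 2.** *Let $\gamma\in(0,1]$ and $\epsilon\in(0,1/2)$. For every $f\in\mathcal E_\gamma$, Parallel-Greedy has expected value at least $(\frac\gamma{1+\gamma}-\epsilon)OPT$. It uses $O(\epsilon^{-1}\log(1/\epsilon))$ rounds of $O(n^2)$ queries. No algorithm with $2^{o(n)}$ queries guarantees the ratio $\frac\gamma{1+\gamma}+\epsilon$ on $\mathcal E_\gamma$.*

*Proof.* At termination, (11) bounds both $f(T)$ and $H$ by $f(S)+W/\gamma$. Lemmas 4 and 5 give

$$2(1+\gamma)\,\mathbb E\big[f(S)+W/\gamma\big]\ge2\gamma\theta(1-2\delta/\gamma)OPT.$$

The phases reduce the weight to at most $\delta^4$ times its initial value. Thus $\mathbb EW/\gamma\le2\delta^3OPT/\gamma^2\le\delta\,OPT$, and

$$\mathbb Ef(S)\ge\Big(\frac\gamma{1+\gamma}-8\delta\Big)OPT.$$

For the lower bound we use the theorem of Feige et al. [7]: for every fixed $\beta>0$, a randomized $(1/2+\beta)$-approximation for nonnegative submodular functions requires $2^{\Omega(n)}$ queries.

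Suppose an algorithm with $2^{o(n)}$ queries has ratio $\gamma/(1+\gamma)+\epsilon$. Let $g$ be nonnegative and submodular, with maximum $g^*>0$. Form $f$ as in Example 1, with $\tau/g^*\in[1/2+2\beta,\ 1/2+3\beta]$. For a sufficiently small constant β,

$$\frac{\tau}{\max f}\le\frac\gamma{1+\gamma}+\frac\epsilon2.$$

So the algorithm returns a set with $g(S)>\tau$ with probability at least $\epsilon/2$.

Deterministic double greedy [1] estimates $g^*$ within a factor of 3, so $O(1/\beta)$ guesses include a suitable τ. Repeat each guess a sufficiently large constant number of times, and keep the best set. This is a $(1/2+\beta)$-approximation for $g$ with $2^{o(n)}$ queries, a contradiction. ∎

## 5 Discussion

Inequalities (1) and (2) define the same functions, but the ratio 1/2 is stable only under our relaxation of the first. The elementwise comparison used in [3, 4] therefore cannot be replaced by its aggregate form over all nonnegative functions.

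The aggregate class still admits a constant ratio, by the argument of [14]. Start from ∅, draw a uniform element $n$ times, and add it whenever its marginal is positive. Let $u_i=\mathbb Ef(S_i)$ and $v_i=\mathbb Ef(S_i\cup O)$. Definition 2 and nonnegativity give

$$u_{i+1}\ge u_i+\frac\gamma n(v_i-u_i),\qquad v_{i+1}\ge\Big(1-\frac1{\gamma n}\Big)v_i.$$

Hence $u_n\ge(\gamma e^{-1/\gamma}-o(1))OPT$. As γ increases to 1, the threshold of $\mathcal A_\gamma$ thus tends to a number between $1/e$ and $1187/2412$. Its exact value is open, and we do not expect our constant to be optimal.

A second question is whether the gap persists in the smaller class of [14], where positive and negative marginals cancel before the relaxation is applied. By (9), our instances satisfy that condition whenever $|T|$ exceeds a constant. Our proof does not establish it for small sets $T$ whose marginals have mixed signs.
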